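\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The condition number of exact phase-retrievable frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A phase-retrievable frame is exact if deleting any one of its vectors destroys phase retrieval. We ask how stable such a frame can be. We prove that an exact phase-retrievable frame of length $N$ for $\R^n$ has phase retrieval condition number at least $\sqrt{2N/n}$. This bound is attained at the largest possible length $N=n(n+1)/2$, and it is attained up to a factor $1+o(1)$ whenever $N/n\to\infty$. It is attained up to a factor depending only on $\varepsilon$ at every possible length $N\ge(2+\varepsilon)n$. In particular, there are frames whose stability does not depend on the dimension, although no single measurement can be spared. Such frames exist with prescribed lengths $N_n$ if and only if $2<\liminf N_n/n\le\limsup N_n/n<\infty$.
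\end{abstract}
\maketitle

\section{Introduction}

Let $\F=\{f_j\}_{j=1}^N$ be a sequence in $\R^n$, where $n\ge2$ throughout. Its \emph{analysis operator} is $\Theta_\F x=(\ip{x}{f_j})_{j=1}^N$. For $\Lambda\subseteq\{1,\dots,N\}$ we write
\[
\F_\Lambda=\{f_j\}_{j\in\Lambda},\qquad S_\Lambda=\sum_{j\in\Lambda}f_j\otimes f_j,
\]
where $(f\otimes g)x=\ip{x}{g}f$. The sequence is a \emph{frame} if its frame operator $S=S_{\{1,\dots,N\}}$ is invertible, and a \emph{Parseval frame} if $S=I$. Its \emph{redundancy} is $N/n$.

In phase retrieval one observes only the vector $|\Theta_\F x|$ of absolute values of the coefficients. The frame is \emph{phase-retrievable} (PR) if these data determine every $x$ up to sign. Balan, Casazza and Edidin characterized such frames by the complement property.

\begin{prop}[\cite{BCE}]\label{CP}
$\F$ is phase-retrievable if and only if, for every $\Lambda$, at least one of $\F_\Lambda$ and $\F_{\Lambda^c}$ spans $\R^n$.
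\end{prop}

Han, Juste, Li and Sun \cite{HJLS} introduced the objects that play the role of bases in this theory.

\begin{defi}
A PR frame is \emph{exact} if none of its proper subsequences is phase-retrievable.
\end{defi}

They proved that $\R^n$ has an exact PR frame of length $N$ if and only if $2n-1\le N\le n(n+1)/2$. Their construction is a genericity argument, and it gives no information about sensitivity to noise. The usual measure of this sensitivity is the following.

\begin{defi}
Let $L_\F$ and $U_\F$ be the best constants in
\[
L_\F\min_\pm\|x\pm y\|\le\big\||\Theta_\F x|-|\Theta_\F y|\big\|\le U_\F\min_\pm\|x\pm y\|\qquad(x,y\in\R^n).
\]
The \emph{condition number} of $\F$ is $\beta(\F)=U_\F/L_\F$. For $2n-1\le N\le n(n+1)/2$ we set
\[
\beta(n,N)=\inf\{\beta(\F):\ \F\text{ is an exact PR frame of length $N$ for }\R^n\}.
\]
\end{defi}

The two constants were computed by Balan and Wang \cite[Theorem 4.3]{BW}; see also \cite{BCMN}. Put
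\[
\Phi_\F(u,v)=\Big(\sum_{j}\min\{\ip{u}{f_j}^2,\ip{v}{f_j}^2\}\Big)^{1/2},
\]
so that $\||\Theta_\F x|-|\Theta_\F y|\|=\Phi_\F(x+y,x-y)$.

\begin{prop}[\cite{BW}]\label{Lip}
We have $U_\F=\|\Theta_\F\|=\|S\|^{1/2}$ and
\[
L_\F^2=\min_{\|u\|=\|v\|=1}\Phi_\F(u,v)^2=\min_\Lambda\big(\lambda_{\min}(S_\Lambda)+\lambda_{\min}(S_{\Lambda^c})\big).
\]
In particular, $\F$ is phase-retrievable if and only if $L_\F>0$.
\end{prop}

For linear reconstruction, minimality costs nothing, since an orthonormal basis is perfectly conditioned. What does it cost in phase retrieval? Can exact PR frames have condition numbers that stay bounded as the dimension grows, and if so, at which lengths?

As far as we know these questions have not been considered, and the known results do not decide them. Xia, Xu and Xu \cite{XXX} proved that every frame satisfies $\beta(\F)\ge\sqrt{\pi/(\pi-2)}$, and that long Gaussian frames approach this value. Gaussian frames of any fixed redundancy greater than $2$ have bounded condition numbers with high probability \cite{BW,BCMN}. But they are far from exact, because any $2n-1$ of their vectors already do phase retrieval. At length $2n-1$ every PR frame is exact. There, however, Balan and Wang conjectured exponential instability, and Shmalo \cite{Sh} proved it for Gaussian frames, with the sharp base $4$. Exact PR frames of greater length form a set of measure zero \cite{HJLS}, so estimates for generic frames say nothing about them.

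In Section 2 we show that exactness turns redundancy into a disadvantage:
\[
\beta(n,N)^2\ge 2N/n,
\]
with equality when $N=n(n+1)/2$. The main result, proved in Section 3, is that this inequality is asymptotically sharp at every scale. We have
\[
\beta(n,N)^2=(2+o(1))\,N/n\qquad\text{as }N/n\to\infty,
\]
uniformly in $n$ and $N\le n(n+1)/2$. In Section 4 we prove that $\beta(n,N)^2\le C(\varepsilon)N/n$ as soon as $N\ge(2+\varepsilon)n$. So uniformly stable exact PR frames exist, and we determine all sequences of lengths for which they do.

The next observation, taken from the proof of \cite[Lemma 2.3]{XXZ}, shows that all these bounds can be realized by Parseval frames.

\begin{lem}\label{Pars}
If $\F$ is an exact PR frame, then $S^{-1/2}\F$ is an exact PR Parseval frame, and $\beta(S^{-1/2}\F)\le\beta(\F)$.
\end{lem}

\begin{proof}
Invertible operators preserve the complement property, and hence exactness. Since $\lambda_{\min}(S^{-1/2}S_\Lambda S^{-1/2})\ge\lambda_{\min}(S_\Lambda)/\|S\|$, the inequality follows from Proposition \ref{Lip}.
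\end{proof}

\section{A lower bound for exact phase-retrievable frames}

\begin{theo}\label{lower}
Every exact PR frame $\F$ of length $N$ for $\R^n$ satisfies $\beta(\F)^2\ge2N/n$. For $N=n(n+1)/2$ equality is attained, so that
\[
\beta\big(n,n(n+1)/2\big)=\sqrt{n+1}.
\]
\end{theo}

The equality statement uses the solution of the Laplacian spread conjecture by Einollahzadeh and Karkhaneei. Let $\lambda_2(G)$ be the second smallest eigenvalue of the Laplacian of a graph $G$, and let $\overline G$ be the complement of $G$.

\begin{prop}[{\cite[Theorem 1]{EK}}]\label{spread}
Every simple graph $G$ with at least two vertices satisfies $\lambda_2(G)+\lambda_2(\overline G)\ge1$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{Pars} we may assume that $\F$ is Parseval. Fix an index $i$. By exactness, the other indices split into two sets $\Lambda,\Lambda'$ for which $A=S_\Lambda$ and $B=S_{\Lambda'}$ are both singular. Let $A'=A+f_i\otimes f_i=I-B$. Then $\lambda_{\min}(A)=0$ and $\lambda_{\max}(A')=1$. Adding $i$ to $\Lambda$ or to $\Lambda'$ and applying Proposition \ref{Lip}, we get
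\[
L_\F^2\le\lambda_{\min}(A'),\qquad L_\F^2\le\lambda_{\min}(I-A)=1-\lambda_{\max}(A).
\]
Thus, in passing from $A$ to $A'$, the smallest and the largest eigenvalue each increase by at least $L_\F^2$. No eigenvalue decreases, because $A'\ge A$. Since $n\ge2$,
\[
\|f_i\|^2=\operatorname{tr}A'-\operatorname{tr}A\ge2L_\F^2.
\]
Summing over $i$ gives $n\ge2NL_\F^2$. As $U_\F=1$, this is the asserted bound.

For the equality, let $H\cong\R^n$ be the space of vectors in $\R^{n+1}$ with coordinate sum zero, and consider the frame of roots
\[
\mathcal R=\{e_a-e_b:1\le a<b\le n+1\}.
\]
A subset $\Lambda$ of $\mathcal R$ is a graph on $n+1$ vertices, and $S_\Lambda$ is its Laplacian restricted to $H$. Hence $U_{\mathcal R}^2=n+1$, and $L_{\mathcal R}\ge1$ by Proposition \ref{spread}.

Exactness follows from the counting argument used in \cite{HJLS}. Each coordinate is nonzero on exactly $n$ vectors of $\mathcal R$. Delete a vector, and choose a coordinate $a$ at which it is nonzero. Only $n-1$ of the remaining vectors lie outside the hyperplane $\{x\in H:x_a=0\}$, so the complement property fails.
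\end{proof}

A local change in $\mathcal R$ handles the lengths near the maximum.

\begin{prop}\label{top}
There is an absolute constant $C_0$ with the following property. If $m\ge1$ is coprime to $6$, $4m\le n+1$ and $0\le t\le m^2$, then
\[
\beta\big(n,n(n+1)/2-t\big)^2\le n+1+C_0\lceil t/m\rceil.
\]
\end{prop}

\begin{proof}
In the three-dimensional space of sum-zero vectors in $\R^4$, any three of
\[
e_1-e_2,\quad e_2-e_3,\quad e_3-e_4,\quad e_4-e_1,\quad e_1+2e_2-e_3-2e_4
\]
are independent. Indeed, three of the first four form a path. Two of the first four span one of the planes $x_a=0$, $x_1+x_2=0$, $x_2+x_3=0$, and the fifth vector lies in none of these. Scale the five vectors so that any three have frame operator at least $4I$, which is the frame operator of the six roots in this space. Let $C_0$ be the norm of the frame operator of all five.

Label $4m$ of the $n+1$ coordinates by $\{0,1,2,3\}\times\mathbb Z_m$, and put
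\[
Q_{x,y}=\{(i,x+iy):0\le i\le3\}\qquad(x,y\in\mathbb Z_m).
\]
Two of these sets share at most one point, since $1,2,3$ are invertible modulo $m$. Sets with the same $y$ are disjoint. We can therefore select $t$ of them so that no point is used more than $\lceil t/m\rceil$ times. For each selected $Q$, replace the six roots supported in $Q$ by a copy of the five scaled vectors. The resulting sequence $\F$ has the required length, and $U_\F^2\le n+1+C_0\lceil t/m\rceil$.

Consider a partition $\Lambda,\Lambda^c$ of $\F$. For each selected $Q$, assign its six roots to the side that contains at least three of its five vectors. Leave the other roots where they are. This gives a graph $G$ such that $S_\Lambda$ and $S_{\Lambda^c}$ dominate the Laplacians of $G$ and $\overline G$. So $L_\F\ge1$ by Proposition \ref{spread}. Each coordinate is still nonzero on exactly $n$ vectors, and hence $\F$ is exact.
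\end{proof}

\section{Exact phase-retrievable frames of large redundancy}

In this section we show that the constant $2$ in Theorem \ref{lower} is correct however slowly or quickly the redundancy grows.

\begin{theo}\label{main}
For every $\varepsilon>0$ there is $R$ such that
\[
2N/n\le\beta(n,N)^2\le(2+\varepsilon)N/n\qquad\text{whenever}\quad Rn\le N\le n(n+1)/2.
\]
\end{theo}

The lengths not covered by Proposition \ref{top} are supplied by the next result. Its last assertion will be used in Section 4.

\begin{prop}\label{constr}
For $0<\eta\le1/100$ there is $R$ with the following property. If $Rn\le N\le(1-3\eta)n^2/2$, then $\R^n$ has an exact PR frame $\F$ of length $N$ with
\[
U_\F\le(1+2\eta)\sqrt{2N/n},\qquad L_\F\ge1-8\eta.
\]
If moreover $N\le\eta^2n^2/2$, we can also require that $S_\Lambda\ge I$ whenever $|\Lambda|\ge(\frac12+\eta)N$.
\end{prop}

The construction splits $\R^n$ into subspaces indexed by the vertices of a graph. Each edge receives an explicit block of vectors, none of which can be omitted. We then add small random vectors, with supports restricted so that this remains true. The random part makes $\Phi_\F(u,v)$ large unless $u$ and $v$ are concentrated on adjacent vertices, and in that case the blocks give the sharp bound.

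We will use the following consequence of the triangle inequality several times. If the coefficient vectors $\Theta_\F u$ and $\Theta_\F v$ are changed by vectors of norms $\rho$ and $\rho'$, then $\Phi_\F(u,v)$ changes by at most $\rho+\rho'$.

We begin with the blocks. Fix $d\ge1$. Let $X=X_1\oplus\dots\oplus X_s$ and $Y=Y_1\oplus\dots\oplus Y_t$, where $1\le s,t\le d$ and the summands are mutually orthogonal planes in $\R^n$. Identify each plane with $\mathbb C$, and put
\[
\omega=e^{\pi\mathrm i/(2d)},\qquad \sigma=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
\]
Let $(\tau_{ab})$ be an $s\times t$ submatrix of a Sylvester--Hadamard matrix of order less than $2d$. Its entries are $\pm1$ and its norm is at most $\sqrt{2d}$. For each pair $(a,b)$ take the orthonormal bases
\[
(\xi_1,\xi_2)=(\omega^b,\mathrm i\omega^b)\ \text{ of }X_a,\qquad(\zeta_1,\zeta_2)=\tau_{ab}(\omega^a,\mathrm i\omega^a)\ \text{ of }Y_b.
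\]
The four vectors $\xi_\mu+\sigma_{\mu\nu}\zeta_\nu$, $\mu,\nu\in\{1,2\}$, form the \emph{cell} $(a,b)$.

\begin{defi}
The union of all cells is a \emph{$d$-block} on $(X,Y)$. A \emph{line} of the block is the union of the cells with a fixed $a$, or with a fixed $b$. If instead $X\perp Y$ are one-dimensional, a $d$-block is a single vector $\xi+\zeta$ with unit vectors $\xi\in X$, $\zeta\in Y$, and this vector is its only line.
\end{defi}

In both cases the block has $\dim X\cdot\dim Y$ vectors. We write $P_X$ for the orthogonal projection onto $X$.

\begin{lem}\label{block}
A $d$-block on $(X,Y)$ has the following properties.
\begin{enumerate}
\item[(i)] If $p,p'$ are different vectors of the block, then $\ip{P_Xp}{p'}\ip{P_Yp}{p'}=0$.
\item[(ii)] Its frame operator is at most $(2d+2\sqrt d)(P_X+P_Y)$.
\item[(iii)] For $K\ge1$ and $\kappa>0$ there is $d_0(K,\kappa)$ such that the following holds for $d\ge d_0$. If $\|u\|,\|v\|\le1$ and $\|P_Yu\|,\|P_Xv\|\le K/\sqrt d$, then some line $\mathcal L$ satisfies
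\[
\Phi_{\mathcal L}(u,v)\ge\min\{\|P_Xu\|,\|P_Yv\|\}-\kappa.
\]
\end{enumerate}
\end{lem}

\begin{proof}
All three statements are immediate for a block with one vector, so we consider the other kind.

(i) Two different vectors differ in at least one of the labels $a,b,\mu,\nu$. If they differ in $a$ or $b$, then their components in $X$ or in $Y$ lie in orthogonal planes. Otherwise they belong to the same cell, and we use $\xi_1\perp\xi_2$ or $\zeta_1\perp\zeta_2$.

(ii) The diagonal parts of the frame operator are $2tP_X$ and $2sP_Y$. The matrix $\sigma$ represents multiplication by $1+\mathrm i$. So the part mapping $Y$ to $X$ is the complex matrix $\big((1+\mathrm i)\omega^{b-a}\tau_{ab}\big)$, which has norm at most $2\sqrt d$.

(iii) Write $x=P_Xu$, $y=P_Yv$, $z=P_Xv$ and $z'=P_Yu$, and use subscripts $a,b$ for components in the planes. Fix $0<\theta<1$ with $K\theta+K\sqrt{6\theta}\le\kappa/2$.

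Call $a$ \emph{bad} if $\|x_a\|<\theta^2$ and $\|z_a\|>\theta/\sqrt d$. Call $b$ \emph{bad} if $\|y_b\|<\theta^2$ and $\|z'_b\|>\theta/\sqrt d$. All other indices are \emph{good}. There are at most $K^2/\theta^2$ bad indices of each kind, so the bad parts of $x$ and of $y$ have norm at most $K\theta$. We may assume that $\|x\|,\|y\|>K\theta$, since otherwise there is nothing to prove.

Consider the largest of the numbers $\|x_a\|,\|y_b\|$ with good indices, which is positive. Suppose that it is $\|x_a\|$; the other case is the same with $\sigma$ transposed. Let $\mathcal L$ be the line with this $a$. Removing $z'$ from $u$ changes its coefficients on $\mathcal L$ by a vector of norm $\sqrt2\|z'\|$. Hence
\begin{equation}\label{b1}
\Phi_{\mathcal L}(u,v)\ge\Big(\sum_{b\text{ good}}\phi_b(z_a)^2\Big)^{1/2}-K\sqrt{2/d},
\end{equation}
where, in the bases of the cell $(a,b)$,
\[
\phi_b(w)^2=\sum_{\mu,\nu}\min\Big\{\ip{x_a}{\xi_\mu}^2,\ \big(\ip{w}{\xi_\mu}+\sigma_{\mu\nu}\ip{y_b}{\zeta_\nu}\big)^2\Big\}.
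\]
For good $b$ we have $\|y_b\|\le\|x_a\|$. As in \cite{EK}, we bound a minimum from below by a product:
\[
\phi_b(0)^2\ge\|x_a\|^{-2}\sum_{\mu,\nu}\ip{x_a}{\xi_\mu}^2\ip{y_b}{\zeta_\nu}^2=\|y_b\|^2.
\]
Thus $\phi_b(z_a)\ge\|y_b\|-\sqrt2\|z_a\|$. Let $D$ be the set of good $b$ with $\phi_b(z_a)<\|y_b\|$. Then
\begin{equation}\label{b2}
\Big(\sum_{b\text{ good}}\phi_b(z_a)^2\Big)^{1/2}\ge\|y\|-K\theta-\sqrt{2|D|}\,\|z_a\|.
\end{equation}

We claim that the last term is at most $K\sqrt{6\theta}$ for large $d$. If $\|z_a\|\le\theta/\sqrt d$, this follows from $|D|\le d$. Otherwise $\|x_a\|\ge\theta^2$, because $a$ is good. Take $d$ so large that $K/\sqrt d\le\theta^3/2$. Suppose that $b$ satisfies
\begin{equation}\label{b3}
\|y_b\|\le\theta^3/2\qquad\text{and}\qquad|\ip{x_a}{\xi_\mu}|\ge\theta\|x_a\|\quad(\mu=1,2).
\end{equation}
Then each minimum in $\phi_b(z_a)$ equals its second entry. Let $(c_1,c_2)$ and $(c_1',c_2')$ be the coordinates of $y_b$ and $z_a$ in the bases of the cell. We obtain
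\begin{align*}
\phi_b(z_a)^2&=(c_1'+c_1)^2+(c_1'-c_2)^2+(c_2'+c_1)^2+(c_2'+c_2)^2\\
&\ge\tfrac12(c_1+c_2)^2+\tfrac12(c_1-c_2)^2=\|y_b\|^2,
\end{align*}
so $b\notin D$. The first condition in \eqref{b3} fails for at most $4\theta^{-6}$ indices $b$. If the second fails, then $\pi b/(2d)$ is within $\pi\theta/2$ of $\arg x_a$ modulo $\pi/2$, and this happens for at most $2\theta d+1$ indices. Therefore $|D|\le3\theta d$ for large $d$, which proves the claim. Now \eqref{b1} and \eqref{b2} give (iii).
\end{proof}

Next we choose the graph. We write $k\not\sim l$ if the vertices $k,l$ are not adjacent; this includes the case $k=l$. An edge \emph{avoids} a vertex $k$ if neither of its endpoints is adjacent to $k$. In particular, no edge avoids its own endpoints.

\begin{lem}\label{graph}
For $0<\eta\le1/100$ there are $R,C,c>0$ with the following property. Let $Rn\le N\le(1-3\eta)n^2/2$ and $r=N/n$. Then there are positive integers $d,h$, a simple graph $\Gamma$, and an orthogonal decomposition $\R^n=\bigoplus_kH_k$ indexed by its vertices, such that the following hold. Here the \emph{weight} of an edge $kl$ is $\dim H_k\cdot\dim H_l$.
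\begin{enumerate}
\item[(i)] All degrees are at most $h$, and $h\le C$. Also $4d\le n$ and $r/h-1\le d\le(1+\eta)r/h$.
\item[(ii)] The two dimensions at an edge are both $1$, or both in $\{2,4,\dots,2d\}$. The total weight of the edges is $N$.
\item[(iii)] If $k\not\sim l$, then the edges avoiding both $k$ and $l$ have total weight at least $cN$.
\item[(iv)] If $N\le\eta^2n^2/2$, then $h=1$ and every edge has weight at most $3\eta^2N$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\alpha=2N/n^2\le1-3\eta$. We first find an odd $q\ge1/(3\eta^2)$ and $h\equiv1\pmod4$ with
\begin{equation}\label{qh}
(1+\eta)\alpha\le\frac h{2q}\le(1+2\eta)\alpha,\qquad1\le h\le2q-9.
\end{equation}
If $\alpha\le\eta^2$, take $h=1$. The admissible real values of $q$ then form an interval of length greater than $2$, and all of them exceed $1/(3\eta^2)$. If $\alpha>\eta^2$, let $q$ be the least odd integer with $q\ge2\eta^{-3}$. The values $h/(2q)$ are spaced by $2/q<\eta\alpha$, so one of them lies in the required interval, and then $h\le2q(1-\eta)\le2q-9$. In both cases $h$ is bounded in terms of $\eta$.

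Let $w=(2q-1-h)/4$, an integer with $2\le w\le(q-1)/2$. Define $\Gamma_0$ on $\mathbb Z_q\times\{0,1\}$ by joining two distinct vertices unless the cyclic distance between their first coordinates lies in $[1,w]$. This graph is $h$-regular and has $qh$ edges. Give each of its vertices dimension $2d$, where
\[
d=\big\lfloor\sqrt{N/(4qh)}\big\rfloor.
\]
By \eqref{qh} we have $r/h-1\le d\le(1+\eta)r/h$, and the dimensions used add up to $4qd\le n/\sqrt{1+\eta}\le(1-\eta/3)n$.

The weight still missing is $N-4qhd^2<12qhd$. Write it as
\[
4d^2t_1+4dt_2+4t_3+t_4,\qquad 0\le t_1\le 3qh/d,\quad0\le t_2,t_3<d,\quad0\le t_4\le3.
\]
Add to $\Gamma_0$ the following disjoint edges on new vertices, omitting any of weight zero: $t_1$ edges with dimensions $(2d,2d)$, one with $(2d,2t_2)$, one with $(2,2t_3)$, and $t_4$ with $(1,1)$. For large $R$ their dimensions add up to at most
\[
12qh+6d+6\le\frac{3hn}d+\frac{3n}{2q}+6\le5\eta^2n<\frac{\eta n}3.
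\]
Give all remaining dimensions to one isolated vertex, and call the resulting graph $\Gamma$. Then (i) and (ii) hold. So does (iv), because $4d^2\le N/q$.

For (iii), note that the edges of $\Gamma_0$ have equal weights, with total at least $N/2$ when $d\ge3$. They avoid all the new vertices, so we may assume that $k,l\in\Gamma_0$. If $\alpha\le\eta^2$, then $\Gamma_0$ is a matching, and at least $q-2$ of its $q$ edges avoid $k$ and $l$. Otherwise $qh$ is bounded in terms of $\eta$, and one such edge is enough. The first coordinates of $k$ and $l$ are at distance at most $w$. Since $w\ge2$, some $i\in\mathbb Z_q$ has distance in $[1,w]$ from both. The edge joining $(i,0)$ and $(i,1)$ avoids $k$ and $l$.
\end{proof}

Finally, we record two standard probabilistic estimates. The tools in their proof can be found in \cite[Chapters 5--8]{V}. Using the second estimate to turn small-ball probabilities into uniform lower bounds is the method of Koltchinskii and Mendelson \cite{KM}.

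\begin{lem}\label{prob}
\begin{enumerate}
\item[(i)] An $M\times n$ matrix with independent centered Gaussian entries of variances at most $1$ has norm at most $\sqrt M+2\sqrt n$ with probability at least $1-e^{-n/2}$.
\item[(ii)] Let $f_1,\dots,f_N$ be independent random vectors in $\R^n$, where $N\ge n$. For $u,v\in\R^n$ and $t>0$, let $T(u,v,t)$ be the number of $j$ with $|\ip{u}{f_j}|\ge t$ and $|\ip{v}{f_j}|\ge t$. Then, with an absolute constant $C$,
\[
\E\sup_{u,v,t}|T(u,v,t)-\E T(u,v,t)|\le C\sqrt{nN\log(eN/n)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) If all variances are $1$, the expected norm is at most $\sqrt M+\sqrt n$. By Jensen's inequality, decreasing the variances does not increase the expected norm. The norm is a $1$-Lipschitz function of the underlying standard Gaussian variables, so Gaussian concentration applies.

(ii) By scaling we may take $t=1$. The half-spaces $\{f:\ip{u}{f}\ge1\}$ have VC dimension at most $n$. By Sauer's lemma, for fixed $f_1,\dots,f_N$ the set of indices counted by $T$ takes at most $(eN/n)^{4n}$ values. Symmetrization, which needs only independence, bounds the left side by twice the expected maximum of the absolute Rademacher sums over these sets. For $m$ such sums the expected maximum is at most $\sqrt{2N\log(2m)}$.
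\end{proof}

\begin{proof}[Proof of Proposition \ref{constr}]
Let $r=N/n$. All constants below depend only on $\eta$, and $o(1)$ denotes a quantity that tends to zero as $r\to\infty$, uniformly in everything except $\eta$. Take $\Gamma,d,h,H_k$ from Lemma \ref{graph}, and note that $n$ and $d$ tend to infinity with $r$. Write $P_k=P_{H_k}$, and $P_V=\sum_{k\in V}P_k$ for a set $V$ of vertices. Put $\delta=\eta/h$.

Place a $d$-block on $(H_k,H_l)$ for each edge $kl$. Together the blocks form a sequence $\mathcal P=\{p_j\}_{j=1}^N$. Let $e(j)$ be the edge to which $p_j$ belongs. Independently for each $j$, choose a uniformly random ordering of the vertices of $\Gamma$ and an independent standard Gaussian vector $\gamma_j\in\R^n$. Let $V_j$ be the set of vertices that precede all their neighbors and are avoided by $e(j)$. No two vertices of $V_j$ are adjacent. Define
\[
g_j=\frac{\delta}{\sqrt n}P_{V_j}\gamma_j,\qquad f_j=p_j+g_j,\qquad\mathcal G=\{g_j\}_{j=1}^N,\qquad\F=\{f_j\}_{j=1}^N.
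\]

There are at most $2N\le n^2$ lines, and each has at most $4d\le n$ vectors. Apply Lemma \ref{prob}(i) conditionally on the $V_j$, in an orthonormal basis adapted to the $H_k$. Also apply Lemma \ref{prob}(ii) and Markov's inequality. For large $r$ we obtain an outcome for which
\begin{gather}
\|\Theta_{\mathcal G}\|\le\delta(\sqrt r+2),\qquad\|\Theta_{\mathcal G_J}\|\le3\delta\ \text{ whenever $\mathcal P_J$ is a line},\label{e1}\\
\sup_{u,v,t}|T(u,v,t)-\E T(u,v,t)|\le r^{-1/3}N.\label{e2}
\end{gather}
We verify in five steps that any such outcome has the required properties.

\medskip
(I). \emph{Deleting any vector destroys phase retrieval.}
Fix $i$, let $e(i)=kl$, and consider the unit vectors $\xi=P_kp_i$ and $\zeta=P_lp_i$. We claim that $\ip{\xi}{f_j}\ip{\zeta}{f_j}=0$ for all $j\ne i$. If $e(j)=kl$, then $g_j\perp H_k\oplus H_l$ and Lemma \ref{block}(i) applies. Suppose that $e(j)\ne kl$. The vector $f_j$ is supported on the vertices of $e(j)\cup V_j$, and the only edge of $\Gamma$ inside this set is $e(j)$. So $f_j$ is orthogonal to $H_k$ or to $H_l$. This proves the claim. Thus $\{f_j\}_{j\ne i}$ lies in two hyperplanes and is not phase-retrievable.

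\medskip
(II). \emph{The upper bound.}
Each vertex lies on at most $h$ edges. By Lemma \ref{block}(ii), \eqref{e1} and $dh\le(1+\eta)r$, for large $r$ we have
\[
U_\F\le\sqrt{h(2d+2\sqrt d)}+\eta(\sqrt r+2)\le(1+2\eta)\sqrt{2r}.
\]

\medskip
(III). \emph{The contribution of nonadjacent vertices.}
For unit vectors $u,v$ put
\[
u_k=\|P_ku\|^2,\qquad v_k=\|P_kv\|^2,\qquad W=\sum_{k\not\sim l}u_kv_l,
\]
where the sum is over ordered pairs. We show that
\begin{equation}\label{e3}
\Phi_\F(u,v)^2\ge c_2\,rW
\end{equation}
for a constant $c_2>0$. We may assume that $W>0$.

Let $Z_j=\|P_{V_j}u\|^2\|P_{V_j}v\|^2=\sum_{k,l\in V_j}u_kv_l$. Since $V_j$ contains no edge, $Z_j\le W$. If $k\not\sim l$, then with probability at least $(2h+2)^{-2}$ both $k$ and $l$ precede all their neighbors. Together with Lemma \ref{graph}(iii), this gives $\sum_j\E Z_j\ge c_1NW$ for a constant $c_1>0$. It follows that
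\[
\sum_j\mathbb P(Z_j\ge c_1W/2)\ge c_1N/2.
\]
Condition on a value of $V_j$ with $Z_j\ge c_1W/2$. Then $\ip{u}{f_j}$ and $\ip{v}{f_j}$ are Gaussian, with standard deviations at least $s=\delta\sqrt{c_1W/(2n)}$. Whatever its mean, such a variable lies in $(-t,t)$ with probability at most $0.8\,t/s$. So with conditional probability at least $1/2$ both have absolute value at least $s/4$. Hence $\E T(u,v,s/4)\ge c_1N/4$. For large $r$, \eqref{e2} gives $T(u,v,s/4)\ge c_1N/8$. Since $\Phi_\F(u,v)^2\ge(s/4)^2\,T(u,v,s/4)$, we obtain \eqref{e3}.

\medskip
(IV). \emph{The lower bound.}
Let $u,v$ be unit vectors. We must show that $\Phi_\F(u,v)\ge1-8\eta$, and may assume that $\Phi_\F(u,v)\le1$. By \eqref{e3},
\[
W\le\frac1{c_2r}\le\frac2{c_2d}.
\]
Put $A=\{k:u_k\ge\delta\}$ and $B=\{l:v_l\ge\delta\}$. In the sum $\sum_{k,l}u_kv_l=1$, the adjacent pairs with $k\notin A$ contribute at most $h\delta=\eta$, and so do those with $l\notin B$. Thus
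\begin{equation}\label{e4}
\sum_{k\in A,\,l\in B}u_kv_l\ge1-2\eta-W.
\end{equation}
For large $r$ the sets $A$ and $B$ are therefore nonempty. Also $W<\delta^2$, so every $k\in A$ is adjacent to every $l\in B$. In particular, $A\cap B=\emptyset$ and $|A|,|B|\le h$.

Let $k\in A$ and $l\in B$. The products $u_kv_k$ and $u_lv_l$ are terms of $W$, so $v_k,u_l\le W/\delta\le K^2/d$ for a constant $K\ge1$. By Lemma \ref{block}(iii), the block on $kl$ has a line $\mathcal P_{J_{kl}}$ with
\[
\Phi_{\mathcal P_{J_{kl}}}(u,v)\ge\min\{\sqrt{u_k},\sqrt{v_l}\}-o(1)\ge\sqrt{u_kv_l}-o(1).
\]
The sets $J_{kl}$ are disjoint, and there are at most $h^2$ of them. Let $J$ be their union. Then $\Phi_{\mathcal P_J}(u,v)\ge\sqrt{1-2\eta}-o(1)$ by \eqref{e4}, and $\|\Theta_{\mathcal G_J}\|\le3\delta h=3\eta$ by \eqref{e1}. Consequently, for large $r$,
\[
\Phi_\F(u,v)\ge\Phi_{\F_J}(u,v)\ge\sqrt{1-2\eta}-6\eta-o(1)\ge1-8\eta.
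\]
So $L_\F\ge1-8\eta$. In particular $\F$ is phase-retrievable, and it is exact by (I).

\medskip
(V). \emph{The last assertion.}
Suppose that $N\le\eta^2n^2/2$. Then $h=1$ and $\delta=\eta$. The set $V_j$ consists of all isolated vertices and one endpoint of each edge other than $e(j)$. Fix a unit vector $u$. At most one edge $kl$ has $u_k+u_l>1/2$, and at most $3\eta^2N$ indices belong to it. For every other index $j$ we have $\mathbb P(\|P_{V_j}u\|^2\ge1/4)\ge1/2$, because reversing the ordering exchanges all the chosen endpoints.

With $t=\eta^2/(4\sqrt n)$, the Gaussian estimate in (III) now gives
\[
\E T(u,u,t)\ge\tfrac12(1-3\eta^2)(1-0.4\eta)N\ge(\tfrac12-\tfrac\eta4)N.
\]
By \eqref{e2}, $T(u,u,t)\ge(\frac12-\frac\eta2)N$ for large $r$. A set $\Lambda$ with $|\Lambda|\ge(\frac12+\eta)N$ contains at least $\eta N/2$ of the indices counted here. Hence $\ip{S_\Lambda u}{u}\ge\eta^5r/32\ge1$ for large $r$.
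\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is Theorem \ref{lower}. Let $0<\eta\le1/100$, and suppose that $N/n$, and hence $n$, is large in terms of $\eta$. If $N\le(1-3\eta)n^2/2$, then Proposition \ref{constr} gives
\[
\beta(n,N)^2\le\Big(\frac{1+2\eta}{1-8\eta}\Big)^2\,\frac{2N}n.
\]
Otherwise $t=n(n+1)/2-N\le2\eta n^2$. Choose $m$ coprime to $6$ with $n/5\le m\le n/4$. Then $t\le m^2$, and Proposition \ref{top} gives
\[
\beta(n,N)^2\le n+1+C_0(10\eta n+1)\le\frac{1+11C_0\eta}{1-3\eta}\cdot\frac{2N}n.
\]
It remains to take $\eta$ small in terms of $\varepsilon$.
\end{proof}

\section{Uniformly stable exact phase-retrievable frames}

Theorem \ref{main} already gives exact PR frames with bounded condition numbers, at any sufficiently large fixed redundancy. We now reach every redundancy above $2$.

\begin{theo}\label{order}
For every $\varepsilon>0$ there is $C(\varepsilon)$ such that
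\[
2N/n\le\beta(n,N)^2\le C(\varepsilon)N/n\qquad\text{whenever}\quad(2+\varepsilon)n\le N\le n(n+1)/2.
\]
\end{theo}

We start from a frame in a smaller dimension and append Gaussian coordinates. Appending coordinates cannot make a vector dispensable, an observation also used in \cite[Section 3]{HJLS}.

\begin{proof}
Assume that $\varepsilon\le1$, and put $\eta=\varepsilon/100$. Choose $R$ so that both Theorem \ref{main} and Proposition \ref{constr} apply. It is enough to bound $\beta(n,N)$ in terms of $\varepsilon$ when $(2+\varepsilon)n\le N<Rn$. Each $\beta(n,N)$ is finite by the existence theorem \cite[Theorem 2.1]{HJLS}, so we may assume that $n$ is large in terms of $\varepsilon$.

Let $n'=\lfloor N/R\rfloor$ and $k=n-n'\ge1$. Then $Rn'\le N\le2Rn'\le\eta^2(n')^2/2$. Let $\F'=\{f_j'\}_{j=1}^N$ be the frame for $\R^{n'}$ given by Proposition \ref{constr}, including its last assertion, and denote its partial frame operators by $S'_\Lambda$. We have $U_{\F'}\le3\sqrt R$ and $L_{\F'}^2\ge1/2$. Every partition of $\{1,\dots,N\}$ into two sets has a side $\Lambda$ with
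\begin{equation}\label{side}
|\Lambda|\ge(\tfrac12-\eta)N\ge(1+\varepsilon/4)n\qquad\text{and}\qquad S'_\Lambda\ge I/4.
\end{equation}
Indeed, if one side has at least $(\frac12+\eta)N$ elements, we take that side. Otherwise both sides are large enough, and Proposition \ref{Lip} gives the second inequality for one of them.

Let $G$ be an $N\times k$ matrix with independent centered Gaussian entries of variance $1/n$. Denote its rows by $g_j$, and put
\[
f_j=(f_j',g_j)\in\R^{n'}\oplus\R^k,\qquad \F=\{f_j\}_{j=1}^N.
\]
On the subspace $\R^{n'}$ this sequence gives the same measurements as $\F'$. So no proper subsequence of $\F$ is phase-retrievable. By Lemma \ref{prob}(i), $\|G\|\le K:=\sqrt R+2$ with probability at least $1-e^{-n/2}$.

Fix $\Lambda$ satisfying \eqref{side}, and let $G_\Lambda$ consist of the rows of $G$ indexed by $\Lambda$. Let $Q_\Lambda$ be the orthogonal projection of $\R^\Lambda$ onto the orthogonal complement of the range of $\Theta_{\F'_\Lambda}$. Its rank $M=|\Lambda|-n'$ satisfies $k+\varepsilon n/4\le M\le Rn$. For a unit vector $z\in\R^k$, the vector $\sqrt n\,Q_\Lambda G_\Lambda z$ is standard Gaussian in a space of dimension $M$. Bounding its density by $(2\pi)^{-M/2}$, we get
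\[
\mathbb P(\|Q_\Lambda G_\Lambda z\|\le2t)\le\big(2t\sqrt{en/M}\big)^M\qquad(0<t<1).
\]
The unit sphere of $\R^k$ has a $(t/K)$-net with at most $(3K/t)^k$ points. Therefore
\begin{align*}
\mathbb P\Big(\|G\|\le K,\ \min_{\|z\|=1}\|Q_\Lambda G_\Lambda z\|\le t\Big)
&\le(3K/t)^k\big(4t\sqrt{e/\varepsilon}\big)^M\\
&\le C_1^n\,t^{\varepsilon n/4},
\end{align*}
where $C_1$ depends only on $\varepsilon$. Choose $t=t(\varepsilon)$ so that this is at most $4^{-Rn}$. There are at most $2^{Rn}$ sets $\Lambda$. Hence there is a matrix $G$ with $\|G\|\le K$ such that $\|Q_\Lambda G_\Lambda z\|\ge t\|z\|$ for all $z$ and all $\Lambda$ satisfying \eqref{side}.

For such a set $\Lambda$ and $(y,z)\in\R^{n'}\oplus\R^k$, let
\[
w=\Theta_{\F_\Lambda}(y,z)=\Theta_{\F'_\Lambda}y+G_\Lambda z.
\]
Applying $Q_\Lambda$ gives $\|z\|\le\|w\|/t$. By \eqref{side} we then have
\[
\|y\|\le2\|\Theta_{\F'_\Lambda}y\|\le2(1+K/t)\|w\|.
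\]
So $\lambda_{\min}(S_\Lambda)$ is bounded below by a positive number depending only on $\varepsilon$. Every partition has such a side, so the same is true of $L_\F$. Thus $\F$ is an exact PR frame. Since $U_\F\le3\sqrt R+K$, the proof is complete.
\end{proof}

Some restriction near redundancy $2$ is needed even without exactness, as Balan and Wang showed at the critical length \cite{BW}. An elementary form of this obstruction is enough to identify the lengths that allow uniform stability.

\begin{coro}\label{char}
Let $2n-1\le N_n\le n(n+1)/2$ for $n\ge2$. There are exact PR frames $\F_n$ of length $N_n$ for $\R^n$ with $\sup_n\beta(\F_n)<\infty$ if and only if
\[
2<\liminf_{n\to\infty}\frac{N_n}n\le\limsup_{n\to\infty}\frac{N_n}n<\infty.
\]
In that case the frames can be chosen to be Parseval.
\end{coro}

\begin{proof}
Sufficiency follows from Theorem \ref{order} and Lemma \ref{Pars}, since finitely many values of $n$ do not matter. The condition on the upper limit is necessary by Theorem \ref{lower}.

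For the lower limit, let $\F$ be any PR frame of length $N=2n-1+k$. Choose a unit vector $x$ orthogonal to $f_1,\dots,f_{n-1}$. Let $\Lambda$ consist of these $n-1$ indices together with those $k+1$ of the other $n+k$ indices for which $|\ip{x}{f_j}|$ is smallest. Then $|\Lambda^c|=n-1$, so
\[
L_\F^2\le\ip{S_\Lambda x}{x}\le\frac{k+1}{n+k}\,U_\F^2.
\]
Thus $\beta(\F)\to\infty$ when $n\to\infty$ and $k/n\to0$.
\end{proof}

The results above do not determine the rate at which $\beta(n,N)$ diverges as $N/n\to2$. They also leave open the case of equality in Theorem \ref{lower}.

\medskip
\noindent\textbf{Question.} Suppose that an exact PR frame of length $N$ for $\R^n$ satisfies $\beta(\F)^2=2N/n$. Must it be the frame of roots $\mathcal R$, up to order, signs, a common scale and an isometry?

\begin{thebibliography}{99}

\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

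\bibitem{BW} R. Balan and Y. Wang, \emph{Invertibility and robustness of phaseless reconstruction}, Appl. Comput. Harmon. Anal. 38 (2015), 469--488; arXiv:1308.4718.

\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, \emph{Saving phase: injectivity and stability for phase retrieval}, Appl. Comput. Harmon. Anal. 37 (2014), 106--125.

\bibitem{EK} M. Einollahzadeh and M. M. Karkhaneei, \emph{On the lower bound of the sum of the algebraic connectivity of a graph and its complement}, J. Combin. Theory Ser. B 151 (2021), 235--249. Numbering as in the preprint arXiv:1901.02047.

\bibitem{HJLS} D. Han, T. Juste, Y. Li and W. Sun, \emph{Frame phase-retrievability and exact phase-retrievable frames}, arXiv:1706.07738.

\bibitem{KM} V. Koltchinskii and S. Mendelson, \emph{Bounding the smallest singular value of a random matrix without concentration}, Int. Math. Res. Not. 2015, no. 23, 12991--13008.

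\bibitem{Sh} Y. Shmalo, \emph{Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem}, arXiv:2607.06249.

\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{XXX} Y. Xia, Z. Xu and Z. Xu, \emph{Stability in phase retrieval: characterizing condition numbers and the optimal vector set}, Math. Comp. 94 (2025), 2931--2960.

\bibitem{XXZ} Z. Xu, Z. Xu and X. Zhang, \emph{Optimal frames for phase retrieval from edge vectors of optimal polygons}, arXiv:2510.04099.

\end{thebibliography}

\end{document}
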